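# A SHORT PROOF OF ROUBÍČEK'S FORMULA FOR CLARKE'S GENERALIZED GRADIENT IN OPTIMIZATION OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We consider a cost function depending on the solution of a variational inequality in $\mathbb R^n$ with $C^1$ data, a symmetric positive definite matrix, and linear constraints whose binding normals are linearly independent. Roubíček proved that, under a transversality condition, its generalized gradient is the convex hull of the gradients obtained from all choices of the semi-active constraints. We give a short proof in which both inclusions come from one observation about directions. It uses the Kuhn–Tucker conditions, linear algebra and the definition of the derivative, and it identifies the limiting gradients themselves. The accompanying genericity theorems are also reproved. The Baire-category theorem is obtained for $C^k$ data with any $k\ge1$, independently of the number of controls.

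## 1. FORMULATION OF THE PROBLEM AND EARLIER PROOFS

The setting is that of Roubíček [10]. Let $m,n\ge 1$, let $I_K$ be a finite set, and for given $b_i\in\mathbb R^n$, $c_i\in\mathbb R$ put

$$K=\{x\in\mathbb R^n;\ \langle b_i,x\rangle\ge c_i\ \text{ for all } i\in I_K\}.$$

A control $u\in\mathbb R^m$ determines the state $x(u)$ through the problem

$$(\mathrm P_u)\qquad x\in K,\qquad \langle A(u)x-f(u),\,y-x\rangle\ge0\quad\text{for all } y\in K,$$

and the function to be minimized is $J(u)=j(u,x(u))$. A set $I\subset I_K$ is called *independent* if the vectors $b_i$, $i\in I$, are linearly independent. The assumptions are:

(1) $A:\mathbb R^m\to\mathbb R^{n\times n}$, $f:\mathbb R^m\to\mathbb R^n$ and $j:\mathbb R^m\times\mathbb R^n\to\mathbb R$ are of class $C^1$, and every $A(u)$ is symmetric positive definite;

(2) $K\neq\emptyset$, and $\{i;\ \langle b_i,x\rangle=c_i\}$ is independent for every $x\in K$.

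Thus $(\mathrm P_u)$ is a strictly convex quadratic programme. Its unique solution is characterized by the Kuhn–Tucker conditions

$$A(u)x-\sum_{i\in I_K}\lambda_ib_i=f(u),\qquad \lambda_i\ge0,\qquad r_i:=\langle b_i,x\rangle-c_i\ge0,\qquad \lambda_ir_i=0. \tag{3}$$

By (2), the multipliers $\lambda_i=\lambda_i(u)$ are unique as well. The strongly active and the semi-active indices form the sets

$$I_a(u)=\{i;\ \lambda_i(u)>0\},\qquad I_0(u)=\{i;\ \lambda_i(u)=r_i(u)=0\},$$

and we write

$$\mathscr I(u)=\{I;\ I_a(u)\subset I\subset I_a(u)\cup I_0(u)\}. \tag{4}$$

For an independent $I$, let $x_I(u)$ solve $(\mathrm P_u)$ with $K$ replaced by $\{x;\ \langle b_i,x\rangle=c_i,\ i\in I\}$, and put $J_I(u)=j(u,x_I(u))$.

The function $J$ is locally Lipschitzian (see Remark 2.1), but in general not differentiable. As in [10], its generalized gradient in the sense of Clarke [2] is defined by

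$$\partial J(u)=\operatorname{co}\partial_BJ(u),\qquad \partial_BJ(u)=\{\lim \mathrm DJ(u_k);\ u_k\to u,\ \mathrm DJ(u_k)\text{ and the limit exist}\}. \tag{5}$$

The main theorem of [10], Theorem 2.1 there, states that if $f$ is Ψ-transversal (Definition 2.2 below), then

$$\partial J(u)=\operatorname{co}\{\mathrm DJ_I(u);\ I\in\mathscr I(u)\}\qquad\text{for every }u\in\mathbb R^m. \tag{6}$$

A bundle method can therefore be supplied with $\mathrm DJ_I(u)$ for an arbitrary $I\in\mathscr I(u)$. A special case had been treated in [5].

The original proof starts from Hager's theorem [4] on the Lipschitz continuity of the state and the multipliers. It obtains the inclusion "$\supset$" from the inverse mapping theorem. For "$\subset$", it shows by the implicit function theorem that the controls with $I_0\ne\emptyset$ form a null set, and then applies Clarke's theorem that null sets may be disregarded in (5).

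A later route goes through the theory of piecewise differentiable functions. The generalized gradient of a continuous selection of finitely many $C^1$ functions is the convex hull of the gradients of the essentially active ones, that is, of those which agree with the selection on open sets arbitrarily near the point (Scholtes [12, Proposition 4.3.1]). To deduce (6), one establishes the continuity of the state and the multipliers, invokes this structure theorem, and verifies that each $J_I$, $I\in\mathscr I(u)$, is essentially active. Closely related results on variational inequalities and parametric programmes are due to Outrata and Zowe [9] and to Dempe and Vogel [3]. For functions composed of smooth operations and absolute values, an analogue of (6) holds under the linear independence kink qualification; see Baumgärtner and Bethke [1], and also [7].

On both routes the two inclusions have separate proofs. We show that one argument suffices. For each $I\in\mathscr I(u)$, transversality gives an open cone of directions leading from $u$ into the interior of the region where $J=J_I$. Using such directions to produce a limiting gradient is a known idea; compare the conically active selection functions of Khan and Barton [8]. Our point is that the same cone also gives the opposite inclusion, because a derivative is determined by its values on an open set of directions. The structure theorem, the null sets, the inverse and implicit function theorems, and the preliminary continuity of the state and the multipliers all become unnecessary.

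Section 2 contains this proof. Section 3 gives short proofs of the two theorems of [10] which say that Ψ-transversality is typical.

## 2. Ψ-TRANSVERSALITY AND THE FORMULA FOR $\partial J(u)$

Geometrically, the control space is covered by finitely many closed cells $\{u;\ I\in\mathscr I(u)\}$, and $J=J_I$ on the cell belonging to $I$. Transversality ensures that every cell has a corner with nonempty interior at each of its points. We first write down the inequalities which describe the cells.

For an independent $I$ and $(u,w)\in\mathbb R^m\times\mathbb R^n$, consider the square linear system for $x$ and $(\mu_i)_{i\in I}$:

$$A(u)x-\sum_{i\in I}\mu_ib_i=w,\qquad \langle b_i,x\rangle=c_i\quad(i\in I). \tag{7}$$

A solution of the homogeneous system satisfies $\langle A(u)x,x\rangle=0$, so $x=0$ and then $\mu=0$. Hence (7) has exactly one solution. This solution is affine in $w$ and, by Cramer's rule, as smooth in $(u,w)$ as $A$ is. For $w=f(u)$ it has $x=x_I(u)$, so $J_I$ is of class $C^1$ on $\mathbb R^m$. We collect the multipliers and the residuals of (7) in a vector $\sigma_I(u,w)\in\mathbb R^{I_K}$:

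$$[\sigma_I(u,w)]_i=\begin{cases}\mu_i,& i\in I,\\ \langle b_i,x\rangle-c_i,& i\notin I.\end{cases}$$

**Definition 2.1.** A triple $(I_1,I_2,I_3)$ of pairwise disjoint subsets of $I_K$ is *admissible* if its union is independent. For such a triple, $\Psi(u,w)\in\mathbb R^p$, $p=\operatorname{card}(I_2\cup I_3)$, denotes the vector of the components of $\sigma_{I_1\cup I_2}(u,w)$ with indices in $I_2\cup I_3$.

**Definition 2.2.** The mapping $f$ is *Ψ-transversal* if, for every admissible triple, zero is a regular value of $\psi_f:u\mapsto\Psi(u,f(u))$. This means that $\mathrm D\psi_f(u)$ is onto $\mathbb R^p$ whenever $\psi_f(u)=0$.

These are the definitions of [10] as they are explained and used there: $\Psi$ consists of multipliers and residuals, and the derivative is that of the composed mapping. The closed expression for $\Psi$ printed in [10] has misprints in signs and indices, and we do not need it.

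**Theorem 2.1.** *Assume (1) and (2), and let $f$ be Ψ-transversal. Then, for every $u\in\mathbb R^m$,*

$$\partial_BJ(u)=\{\mathrm DJ_I(u);\ I\in\mathscr I(u)\}. \tag{8}$$

*In particular, (6) holds.*

*Proof.* For an independent $I$ put $s_I(u)=\sigma_I(u,f(u))$; this is a $C^1$ mapping. Inequalities between vectors are meant componentwise. The Kuhn–Tucker conditions say that

$$I\in\mathscr I(u)\iff I\text{ is independent and }s_I(u)\ge0. \tag{9}$$

Indeed, if $I\in\mathscr I(u)$, then $r_i(u)=0$ on $I$ and $\lambda_i(u)=0$ off $I$. So $I$ is independent by (2), and the solution of (3) solves (7) with $w=f(u)$. This gives $s_I(u)=\lambda(u)+r(u)\ge0$. Conversely, if $s_I(u)\ge0$, then the solution of (7), completed by zero multipliers, satisfies (3) with $r_i=0$ on $I$ and $\lambda_i=0$ off $I$. Hence $I\in\mathscr I(u)$. We also see that, in the situation (9), $J(u)=J_I(u)$ and $s_I(u)$ vanishes exactly in the components $i\in I_0(u)$.

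Consider the sets

$$G=\{(u,\mathrm DJ(u));\ J\text{ is differentiable at }u\},\qquad \Gamma=\{(u,\mathrm DJ_I(u));\ u\in\mathbb R^m,\ I\in\mathscr I(u)\}.$$

The assertion (8) means that $\overline G=\Gamma$. By (9), $\Gamma$ is a finite union of graphs of continuous mappings over closed sets, so it is closed. It remains to show that $G\subset\Gamma\subset\overline G$.

Fix $u$ and $I\in\mathscr I(u)$. The triple $(I_a(u),\,I\cap I_0(u),\,I_0(u)\setminus I)$ is admissible by (2). Its mapping $\psi_f$ consists of exactly those components of $s_I$ which vanish at $u$. By transversality, the open cone

$$C=\{d\in\mathbb R^m;\ \mathrm D\psi_f(u)\,d>0\}$$

is nonempty (if $I_0(u)=\emptyset$, then $C=\mathbb R^m$). Let $d\in C$. Each component of $s_I$ is either positive at $u$, or zero with a positive derivative in the direction $d$. Thus $s_I(u+td)>0$ for all small $t>0$. By (9) and the continuity of $s_I$,

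$$J=J_I\ \text{ at }u\text{ and in a neighbourhood of }u+td,\quad\text{for all small }t>0. \tag{10}$$

Both inclusions follow from (10).

i) We have $\mathrm DJ(u+td)=\mathrm DJ_I(u+td)\to\mathrm DJ_I(u)$ as $t\downarrow0$. Hence $\Gamma\subset\overline G$.

ii) If $J$ is differentiable at $u$, the difference quotients along $u+td$ give $\mathrm DJ(u)d=\mathrm DJ_I(u)d$ for every $d\in C$. Since $C$ is open and nonempty, $\mathrm DJ(u)=\mathrm DJ_I(u)$. As $\mathscr I(u)$ is never empty, $G\subset\Gamma$. □

**Remark 2.1.** The Lipschitz continuity of $J$ was not used. It is what makes (5) agree with Clarke's other definitions, and it has the following standard proof. On a closed ball, let $\alpha>0$ be a lower bound for the eigenvalues of $A$. Testing $(\mathrm P_u)$ by $x(v)$ and $(\mathrm P_v)$ by $x(u)$, and adding, we get

$$\alpha\,|x(u)-x(v)|\le|f(u)-f(v)|+\|A(u)-A(v)\|\,|x(v)|.$$

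With $v$ fixed, this shows that $x(\cdot)$ is bounded on the ball. The same estimate then shows that it is Lipschitzian there, and hence so is $J$.

**Remark 2.2.** The proof applies without change to a vector-valued $j$. For $j(u,x)=x$ it shows, under the same assumptions, that the limiting Jacobians of the state operator at $u$ are exactly the matrices $\mathrm Dx_I(u)$, $I\in\mathscr I(u)$.

**Remark 2.3.** Transversality entered only through $C\ne\emptyset$. Some such hypothesis is necessary, as already noted in [5, 10]. Take $m=1$, $K=[0,\infty)^2$, $A$ the identity, $f(u)=(u,u)$ and $j(u,x)=x_1-x_2$. Then $J\equiv0$, whereas $I=\{2\}\in\mathscr I(0)$ gives $\mathrm DJ_I(0)=1$. Here $s_I(u)=(u,-u)$, so the cell is a single point and $C$ is empty.

## 3. GENERICITY OF Ψ-TRANSVERSALITY

We now prove the counterparts of Theorems 3.1 and 3.2 of [10]. Genericity results of this kind for complementarity constraints in general were given by Scholtes and Stöhr [13].

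We use Baire's theorem and Sard's theorem [11]. The latter states that if $\varphi:\mathbb R^m\to\mathbb R^p$ is of class $C^k$ with $k\ge\max(1,m-p+1)$, then almost every point of $\mathbb R^p$ is a regular value of $\varphi$.

There are finitely many admissible triples, and those with $p=0$ impose no condition. In both proofs it therefore suffices to treat one triple with $p\ge1$. For $i\in I_3$ choose $e_i\in\mathbb R^n$ such that $\langle b_l,e_i\rangle=\delta_{li}$ for all $l\in I_1\cup I_2\cup I_3$. For $\eta\in\mathbb R^p$ put

$$R(u)\eta=\sum_{i\in I_3}\eta_iA(u)e_i-\sum_{i\in I_2}\eta_ib_i.$$

In (7) with $I=I_1\cup I_2$, adding $R(u)\eta$ to $w$ adds $\sum_{i\in I_3}\eta_ie_i$ to $x$ and $\eta_i$ to $\mu_i$ for $i\in I_2$. Therefore

$$\Psi(u,w+R(u)\eta)=\Psi(u,w)+\eta. \tag{11}$$

This identity replaces the rank computation of [10]. It lets us perturb $\psi_f$ directly, and so smooth it before applying Sard's theorem, as is usual in differential topology [6, Chapter 3].

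For $1\le k\le\infty$, let $V$ be the space $C^k(\mathbb R^m,\mathbb R^n)$ with locally uniform convergence of the derivatives up to order $k$. Alternatively, $V$ may be the space of $C^k$ mappings for which each of these derivatives is bounded, with uniform convergence of each. Both spaces are completely metrizable.

**Theorem 3.1.** *Assume (2), let $1\le k\le\infty$, and let $A$ be of class $C^k$ with symmetric positive definite values. Then the Ψ-transversal mappings form a dense $G_\delta$ subset of $V$.*

*Proof.* For $N=1,2,\dots$ let $U_N$ be the set of all $f\in V$ such that

$$|\psi_f(u)|^2+\det\big(\mathrm D\psi_f(u)\,\mathrm D\psi_f(u)^{\mathrm T}\big)>0\qquad\text{for }|u|\le N.$$

Zero is a regular value of $\psi_f$ exactly when $f\in\bigcap_NU_N$. The left-hand side is a continuous function of $(u,f(u),\mathrm Df(u))$, so $U_N$ is open. By Baire's theorem it remains to show that $U_N$ is dense.

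Let $f\in V$. Mollification gives $C^\infty$ mappings $\varphi_l$ converging to $\psi_f$ locally uniformly, together with the derivatives up to order $k$. By Sard's theorem, after subtracting constants which tend to zero, we may assume that zero is a regular value of every $\varphi_l$. Take a smooth, compactly supported function $\chi$ equal to $1$ for $|u|\le N+1$, and put

$$f_l(u)=f(u)+\chi(u)\,R(u)\big(\varphi_l(u)-\psi_f(u)\big).$$

Since $R$ is of class $C^k$, we have $f_l\to f$ in $V$. By (11), $\psi_{f_l}=\varphi_l$ for $|u|\le N+1$, so $f_l\in U_N$. □

**Theorem 3.2.** *Assume (2), let $A$ be a constant symmetric positive definite matrix, and let $f$ be of class $C^m$. Then $f+a$ is Ψ-transversal for almost every $a\in\mathbb R^n$.*

*Proof.* Now $\Psi(u,w)=Lw+g$ with a constant matrix $L$ and a constant vector $g$, and $L$ is onto $\mathbb R^p$ by (11). Since $\psi_{f+a}=\psi_f+La$, zero fails to be a regular value of $\psi_{f+a}$ exactly when $-La$ is a critical value of $\psi_f$. These critical values form a null set by Sard's theorem, because $m\ge\max(1,m-p+1)$. The preimage of a null set under a linear surjection is null by Fubini's theorem. □

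**Remark 3.1.** Theorem 3.1 of [10] assumes $k\ge m$, so the smoothness required there grows with the number of controls. By Theorems 2.1 and 3.1 above with $k=1$, formula (6) holds at all controls simultaneously for a generic $C^1$ mapping $f$, whenever $A$, $j$ and $K$ satisfy (1) and (2). In Theorem 3.2 we have kept the hypotheses of [10].
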